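# Size of ε-Pareto archives under pure random search: the role of the number of decision variables

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the expected size of the limit archive of the strategy *ArchiveUpdateEps2* of Schütze, Laumanns, Coello Coello, Dellnitz and Talbi when the candidates are drawn independently from a positive continuous density. We work on a smooth, nondegenerate part of the Pareto front with bounded trade-offs, and let first the tolerance tend to zero and then the number $n$ of decision variables tend to infinity. For two objectives the archive is then twice as large as necessary. For three objectives it exceeds the covering bound by a factor of order $\log\log n$, and for any fixed larger number of objectives by a factor of order $\log n$. The cause is that the archive entries perform coalescing random walks along the front.

**Keywords** Multi-objective optimization · Archiving · ε-dominance · Chain records · Coalescing random walks

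**Mathematics Subject Classification** 90C29 · 60K35 · 60G70

## 1 Introduction

A continuous problem with $k$ objectives usually has infinitely many Pareto points, so a search algorithm has to decide which of its candidates to keep. Laumanns et al. [8] used ε-dominance to maintain finite archives of guaranteed quality. Schütze et al. [14] analysed two such strategies for continuous domains. The first, *ArchiveUpdateEps1*, keeps $O(\epsilon^{-(k-1)})$ points. The second, *ArchiveUpdateEps2*, also accepts every candidate that dominates an entry, so that its entries converge to the front. Its size bound is $O(\epsilon^{-k})$, which for two objectives is attained by a specially ordered sequence. Yet the two archives have almost equal sizes in the experiments of [14], for instance 419 and 417 on a problem with three objectives and ten variables.

Later work has produced archivers without gaps [15] and archivers of prescribed size [9]; see [10,13] for surveys. To our knowledge, the size bounds in this literature concern the worst case, and the typical size of the archive of *ArchiveUpdateEps2* has not been determined. The bounds of [14] involve only the tolerance and the ranges of the objectives.

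We ask how many points this archiver keeps under pure random search, and whether the answer depends on the number $n$ of decision variables. We measure the size by the *redundancy*, the expected number of entries divided by the number that a covering of the front without overlaps would use. On a regular part of the front with bounded trade-offs, for vanishing tolerance and large $n$, Theorem 4.5 shows that the redundancy is

$$2+o(1)\quad(k=2),\qquad \Theta(\log\log n)\quad(k=3),\qquad \Theta(\log n)\quad(k\ge4\text{ fixed}).$$

So the order of the size there is $\epsilon^{-(k-1)}$. For $k\geq3$, however, the ratio between the sizes of the two archives is unbounded, already for convex quadratic objectives.

The mechanism is as follows. The successive replacements of an entry are chain records in the sense of Gnedin [6]. For large $n$ they descend in small steps and wander sideways. Whenever the entries leave a hole, a new entry is inserted, and an entry is lost only when it merges with another. Merging is easy on a curve, logarithmically rare on a surface, and polynomially rare in higher dimensions.

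These three regimes are familiar from coalescing random walks [1], and insertion into holes without any motion is Rényi's parking process [12]. The main task here is to control the balance between insertion and merging. Section 2 contains the definitions, Sect. 3 describes the motion of the entries, Sect. 4 derives the bounds, and Sect. 5 compares the two archivers.

## 2 Background

Let $Q\subset\mathbb R^n$ be compact and equal to the closure of its interior. Let $F:Q\to\mathbb R^k$, $k\ge2$, be continuous, and put $d=k-1$. Inequalities between vectors are componentwise, and $a\wedge b$ is the componentwise minimum. A vector $a$ *dominates* $p$ if $a\le p$ and $a\ne p$. For $\epsilon\in(0,\infty)^k$, it *ε-dominates* $p$ if $a-\epsilon$ dominates $p$. The *weak Pareto front* consists of the points of $F(Q)$ that cannot be improved in all coordinates at once.

In *pure random search* the candidates are drawn independently from a density that is continuous and positive on $Q$. We identify them with their objective vectors, and write $\epsilon$ for the product $\Theta\epsilon$ of [14].

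**Algorithm 1** *ArchiveUpdateEps2* [14], applied to an archive $A$ and a candidate $p$

1. If no entry of $A$ ε-dominates $p$, add $p$ to $A$.
2. Replace by $p$ all entries that $p$ dominates.

An insertion in step 1 is a *birth*. Each birth starts a *chain*, which moves to every later candidate that dominates its current position. Chains that move to the same candidate *merge*. A *record* is a candidate that no earlier candidate dominates.

**Lemma 2.1** *The following holds for every sequence of candidates.*

*(a) Every candidate seen so far is ε-dominated by an entry.*

*(b) The archive is the set of current positions of the chains, and no entry is dominated by a candidate seen so far.*

*(c) Any two births differ by at least $\epsilon_i$ in some coordinate $i$.*

*Proof* Part (a) is [14, Lemma 3.5]. A candidate that is not a record is not a birth, by (a), and by induction it dominates no entry. This gives (b). If (c) failed, the chain of the earlier birth would ε-dominate the later one. □

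Hence there are finitely many births and merges, and every chain converges by monotonicity. The *limit archive* $A_\infty$ is the family of limits, one for each class of merged chains. Its size is the eventual size of the archive. Under pure random search it lies almost surely on the weak Pareto front.

**Definition 2.2** A point $y^*=F(x^*)$ is *regular* if

(a) $x^*$ is interior to $Q$ and is the only $x\in Q$ with $F(x)\le y^*$;

(b) $F$ is $C^2$ near $x^*$, the matrix $DF(x^*)$ has rank $d$, and $\nu^TDF(x^*)=0$ for a unit vector $\nu=\nu(y^*)$ with positive entries;

(c) the Hessian of $\langle\nu,F\rangle$ at $x^*$ is positive definite on $\ker DF(x^*)$.

A *regular patch* is a relatively open subset $\Gamma$ of the weak Pareto front that consists of regular points and is a $C^1$ hypersurface with normal $\nu$.

We fix $\epsilon$, run the archiver with tolerance $s\epsilon$, and let $s\to0$. A point $y\in\Gamma$ then $s\epsilon$-dominates a simplex in its tangent plane, of area

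$$T_s(y)=\frac{\langle\nu,s\epsilon\rangle^{d}}{d!\,\nu_1\cdots\nu_k}.$$

**Definition 2.3** For a nonzero continuous function $\psi\ge0$ with compact support in $\Gamma$, the *redundancy* is

$$\rho_s(\psi)=\frac{\mathbb E\sum_{a\in A_\infty\cap\Gamma}\psi(a)}{\int_\Gamma\psi/T_s\,dS}.$$

For $k=2$, covering by consecutive intervals shows that the integral of $1/T_s$ over a compact arc of $\Gamma$ is asymptotically the least number of attainable points that $s\epsilon$-dominate the arc.

## 3 The motion of the entries

Fix $\kappa>0$ and a regular patch $\Gamma$ on which the trade-offs are bounded in the sense that

$$\nu_i\epsilon_i\ge\kappa\langle\nu,\epsilon\rangle,\qquad i=1,\dots,k.\tag{1}$$

We use the parameters

$$\alpha=\frac{n-d}2,\quad \ell=\log\alpha,\quad L=\alpha^2,\quad \omega=\alpha^{-1/(4k)},\quad 
\tau=\begin{cases}\ell^7,&k\le3,\\ \alpha^{1-1/k},&k\ge4,\end{cases}\quad \lambda=\sqrt{\tau/\alpha}.$$

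Throughout, $\alpha$ is large, so that $\lambda\le\omega^2$. Positive constants $c,C$ depend only on $k$ and $\kappa$, and $o(1)$ refers to $\alpha\to\infty$. A quantity is *polynomial* if it is at most $\alpha^C$, and *negligible* if it is at most $e^{-c\ell^2}$.

### 3.1 The local model

Fix $y^*\in\Gamma$ and pass to the coordinates $\nu_i(y_i-y_i^*)/\langle\nu,s\epsilon\rangle$. The tolerance becomes a vector $e$ with $e_i\ge\kappa$ and $\sum e_i=1$. Call $h(y)=\sum y_i$ the *height* of $y$, and let $\pi$ be the orthogonal projection onto $H=\{h=0\}$. Put

$$\Omega=\{y:\ y_i\le L\text{ for all }i\},\qquad W=\{y:\ |h(y)|\le1,\ |\pi y|\le L/10\}.$$

Let $N_W$ be the number of members of $A_\infty$ in $W$. Let $\mu$ be the measure with density $\alpha h^{\alpha-1}$ on $\{h>0\}$. The orthant below a point $y$ of height $h$ has $\mu$-measure

$$V(y)=V(h)=\frac{h_+^{\alpha+d}}{(\alpha+1)\cdots(\alpha+d)}.$$

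**Lemma 3.1** *As $s\to0$, a multiple $\mu_s$ of the law of a rescaled candidate converges to $\mu$ in total variation on $\Omega$. For small $s$, all candidates in $\Omega$ have height at least $-\omega$. Both statements are uniform for $y^*$ in compact subsets of $\Gamma$.*

*Proof* In this proof, constants may depend on the problem. Write $x-x^*=x'+x''$ with $x''\in\ker DF(x^*)$ and $x'$ orthogonal to this kernel. If $F(x)\le y^*+O(s)$, then $x\to x^*$ by Definition 2.2(a). Since $DF(x^*)x'\perp\nu$, one of its coordinates is at least a constant times $|x'|$. Hence $|x'|=O(s+|x''|^2)$, and expanding $\langle\nu,F\rangle$ gives $|x''|^2=O(s)$. So the preimage of $\Omega$ stays bounded after the substitution $x=x^*+sx'+\sqrt s\,x''$.

In the new variables, $(F-y^*)/s$ converges locally in $C^1$ to

$$DF(x^*)x'+\tfrac12D^2F(x^*)(x'',x'').$$

After rescaling, the height of this map is a positive definite form in the $2\alpha$ variables $x''$. For fixed $x''$, its projection to $H$ is an affine bijection in $x'$ with constant Jacobian. It therefore sends Lebesgue measure to a multiple of $\mu$. It is a submersion off the null set $x''=0$, so the change of variables formula, applied locally, gives convergence in total variation. The height bound follows from uniform convergence. The argument also applies along any convergent sequence of base points in $\Gamma$, which gives uniformity. □

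Only the order of the candidates matters, so we may choose a clock. Put

$$\sigma(h)=\frac{h^2}{k(2\alpha+k+1)},$$

and for $t<0$ define $z(t)>0$ by $\sigma(z(t))=-t$. We let the candidates arrive at Poisson times in $(-\infty,0)$, so that those up to time $t$ have intensity $\mu_s/V(z(t))$. Put $t_*=-\alpha^{-3}$ and $J=[-2\tau,t_*]$. Then $z(t_*)$ is of order $1/\alpha$, and $z(t)$ is of order $\alpha\lambda$ on $[-2\tau,-\tau]$.

The *flat model* is obtained by replacing $\mu_s$ with $\mu$ for the candidates that arrive in $\Omega$ up to time $t_*$. All other candidates are kept. Let $R$ be the number of records in $\Omega$ up to time $t_*$.

**Lemma 3.2** *In the flat model with $s$ small, $\mathbb EN_W^2$ and each fixed moment of $R$ are polynomial. The difference between the values of $\mathbb EN_W$ in the two models tends to zero as $s\to0$, locally uniformly in $y^*$.*

*Proof* Any $m$ given candidates $(y_i,t_i)$ are all records with probability at most $\prod_i\exp(-V(y_i)/(mV(z(t_i))))$. So the $m$th factorial moment of $R$ is at most

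$$\Big(m\int_\Omega\min\{1/V(z(t_*)),\,1/V(y)\}\,\mu(dy)\Big)^m,$$

which is polynomial.

Choose polynomially many points of height 1 in $\Omega$ such that every $y\in\Omega$ with $h(y)\ge1+1/\alpha$ is dominated by one of them. Wait after $t_*$ until the orthant below each has been hit. These orthants have measure at least $\alpha^{-C}$, and the layer $\Omega\cap\{h\le1+1/\alpha\}$ has measure at most $CL^d$. So the number $R'$ of candidates that arrive in the layer during the wait has a polynomial second moment.

At the end of the wait, $\Omega$ contains at most $R+R'$ entries. From then on, no entry $a\notin\Omega$ satisfies $a\ge w$ for a point $w\in W$. Indeed, if $a_j>L$, then raising $w_j$ to $L$ gives a dominated point below $a$. By Lemma 2.1(c) there are at most $CL^k$ births in $\Omega$. Thus $N_W\le R+R'+CL^k$.

The same inequality bounds $\mathbb EN_W^2$ in the original model, uniformly in small $s$. By Lemma 3.1 the models can be coupled to agree with probability tending to one. The Cauchy–Schwarz inequality completes the proof. □

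Until Theorem 4.5 we work in the flat model with $s$ small.

### 3.2 A single chain

Up to time $t_*$, a chain at a point $a\in\Omega$ of height $h$ moves to $a-hD$, where $(D_1,\dots,D_k,1-\sum D_i)$ has the Dirichlet law with parameters $(1,\dots,1,\alpha)$. Call $\Delta=-h\pi D$ its *jump*, and let $h'$ be the new height. Then $|\Delta|\le h-h'$, and

$$\mathbb E\Delta=0,\qquad \mathbb E\Delta\Delta^T=\frac{h^2\,I}{(\alpha+k)(\alpha+k+1)}=\mathbb E[\sigma(h)-\sigma(h')]\,I,\qquad \mathbb E|\Delta|^m\le C_m(h/\alpha)^m,\tag{2}$$

where $I$ is the identity of $H$. The event $h-h'>h\ell^2/\alpha$ has negligible probability. By symmetry under permutations of the coordinates, the truncated jump $\Delta1_{|\Delta|\le\omega}$ also has mean zero.

We use a standard inequality for martingale differences with $|\xi_i|\le b$:

$$P\Big(\exists m:\ \sum_{i\le m}\xi_i\ge r,\ \sum_{i\le m}\xi_i^2\le v\Big)\le\exp\Big(-\min\Big\{\frac{r^2}{4v},\frac r{4b}\Big\}\Big).\tag{3}$$

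It follows from the maximal inequality for $\prod(1+\beta\xi_i)$ with $\beta=\min\{r/(2v),1/(2b)\}$, since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$.

**Lemma 3.3** *There is an event $\mathcal G$, whose complement has negligible probability, on which the following holds for all $t\le t'$ in $J$.*

*(G1) The candidates in $\Omega$ up to time $t$ have height at least $z(t)-\omega$. Every $y\in\Omega$ with $h(y)\ge z(t)+\omega$ is dominated by one of them.*

*(G2) If a chain is in $\Omega$ at time $t$, its jumps in $(t,t']$ satisfy $|\Delta|\le\omega$. If $t'\le t+1$, they satisfy $\|\sum\Delta\Delta^T-(t'-t)I\|\le\omega$.*

*(G3) These jumps satisfy $|\sum\Delta|\le\ell\sqrt{t'-t+\omega}$.*

*Proof* Fix $t$ and put $z=z(t)\le C\alpha\lambda$. The expected number of candidates in $\Omega$ below height $z-\omega/2$ is at most $\alpha^Ce^{-\alpha\omega/(2z)}\le\alpha^Ce^{-c/\omega}$. A fixed point of height $z+\omega/2$ is undominated with probability at most $e^{-c/\omega}$. Monotonicity and a union bound over polynomial nets of times and points give (G1).

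Now follow a chain from a record of height at most $C\alpha\lambda$, and let $h_i$ be its height after $i$ steps. Up to a negligible event, each of the first $\alpha^2$ steps has $h-h'\le h\ell^2/\alpha$, and the height after them is below $\omega/10$. The remaining steps then have total length at most $\omega/10$. In the first steps,

$$|\Delta|^2\le C\ell^2(\sigma(h)-\sigma(h'))\le C\lambda^2\ell^4.$$

Apply (3) to the entries of $\Delta\Delta^T-(\sigma(h)-\sigma(h'))I$. Truncation changes their means by negligible amounts. As long as $\sigma(h_i)-\sigma(h_j)\le2$, their squares over steps $i+1,\dots,j$ sum to at most $C\lambda^2\ell^6$. A deviation of $\omega/2$ therefore has negligible probability.

By (G1) and Lemma 2.1(b), a chain in $\Omega$ at time $t$ has $|\sigma(h)+t|\le C\lambda\omega$. This gives (G2). Applying (3) to the jumps themselves, for dyadic values of $t'-t+\omega$, gives (G3). The union over starting steps and records costs a polynomial factor, by Lemma 3.2. □

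We use two conventions from now on. First, (3) is applied to truncated jumps, which equal the true jumps on $\mathcal G$. Second, by Doob's inequality, outside a negligible event the conditional probability of $\mathcal G^c$ given the past is negligible at all times. Conditional estimates are stated for such pasts, and up to negligible errors. The counts below are bounded by $N_W$ or by a polynomial in $\alpha$ and $R$, so exceptional events contribute negligibly to their expectations.

Three consequences hold on $\mathcal G$.

* **(F1)** At time $t\in J$, all entries in $\Omega$ have height within $\omega$ of $z(t)$. Hence a birth $p\in\Omega$ satisfies $|\pi(p-a)|\ge\kappa/2$ for every other entry $a\in\Omega$. By (G3), two births whose projections are within $\kappa/4$ are at least $\ell^{-3}$ apart in time.
* **(F2)** After time $-2\tau$, no entry outside $\Omega$ lies above a point $p\in\Omega$ with $|\pi p|\le L/2$ and $-1\le h(p)\le C\alpha$. This follows by raising a coordinate of $p$ to $L$, as before. Chains in $\Omega$ travel at most $C\alpha$. So every entry with $|\pi a|\le L/3$ belongs to a chain that was in $\Omega$ at time $-2\tau$ or was born there later.
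* **(F3)** From time $t_*$ on, entries in $\Omega$ have height in $[-\omega,2\omega]$ and travel at most $3\omega$. By Lemma 2.1(c), there are at most $CL^d$ further births in $\Omega$.

The next lemma is a pathwise Itô formula in the manner of Föllmer [5]. We write $\nabla^2$ for the Laplacian on $H$, and $\gamma_t$ for the Gaussian density with covariance $tI$.

**Lemma 3.4** *Let $X$ be the projection of a chain in $\Omega$ (put $m=1$), or the projected difference of two such chains up to their merge (put $m=2$). Let $\partial_t\phi+\frac m2\nabla^2\phi=0$. On $\mathcal G$, the increment of $\phi(X_t,t)$ over a subinterval of $J$ of length at most $\sqrt\omega$ differs from $\sum\nabla\phi(X_{t-},t)\cdot\Delta X_t$ by at most $\omega^{7/10}\|\phi\|$. Here $\|\phi\|$ bounds the spatial derivatives of orders 2 to 4, during that interval and within distance 1 of the starting point.*

*Proof* By Taylor's formula the difference is

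$$\tfrac12\sum D^2\phi(\Delta X,\Delta X)-\tfrac m2\int\nabla^2\phi\,dt+O\Big(\|\phi\|\sum|\Delta X|^3\Big).$$

By (G3), $D^2\phi$ varies by at most $C\ell\omega^{1/4}\|\phi\|$ along the path. Replacing it by its initial value thus costs $C\ell\omega^{3/4}\|\phi\|$. The rest is $O(\omega\|\phi\|)$ by (G2), because two distinct chains jump together only when they merge. □

### 3.3 Several chains

Put $\theta=\ell^{1/4}$ for $k=3$ and $\theta=\omega^{-1/(2k+2)}$ for $k\ge4$.

**Lemma 3.5** *Let $X$ be the projected difference of two chains that are distinct and in $\Omega$ at a stopping time $u$. The following holds conditionally on the past, for time intervals within $J$.*

*(a) For $r,v\ge1$, the probability that $|X-X_u|$ reaches $r$ within time $v$ is at most $Ce^{-c\min\{r,r^2/v\}}$.*

*(b) For $r\ge\omega$ and $v\ge\max\{1,2r^2\}$, the probability that the chains stay distinct with $|X|\le r$ for time $v$ is at most $e^{-cv/r^2}$.*

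*(c) If $u\le-\tau-2\ell^3$ and $|X_u|\le1$, the chains merge within time $2\ell^3$ with probability at least $q$, where $q=c/\ell$ for $k\le3$ and $q=c\lambda^d$ for $k\ge4$.*

*(d) If $k\ge3$, $u\ge-3\theta$ and $|X_u|\ge1/\theta$, then $P(|X_{t_*}|\le6\omega)\le\theta^{-k}$.*

*Proof* Part (a) follows from (3) and (G2). For (b), the increment of $|X|^2$ is $2\sum X\cdot\Delta X+\sum|\Delta X|^2$, and the last sum lies in $[v,Cv]$. On the event in question, $\sum X\cdot\Delta X\le-v/4$, while the squares of the terms sum to at most $Cr^2v$. Now apply (3).

For (c) and (d) we use Lyapunov functions of Lamperti's type [7]. With $\langle x\rangle=(1+|x|^2/\lambda^2)^{1/2}$, put

$$\phi_1=\begin{cases}\log\langle x\rangle-\langle x\rangle^{-1/2},&d\le2,\\-\langle x\rangle^{-d},&d\ge3,\end{cases}\qquad
\phi_2=\begin{cases}-\log\langle x\rangle-\langle x\rangle^{-1/2},&d=2,\\ \langle x\rangle^{-1/2},&d\ge3.\end{cases}$$

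We claim that $\phi_i(X)$ is a supermartingale while $\langle X\rangle\ge C_0$, for a large constant $C_0$. We have

$$\lambda^2\nabla^2\langle x\rangle^{-\beta}=\beta\,\frac{(\beta+2-d)|x|^2/\lambda^2-d}{\langle x\rangle^{\beta+4}},\qquad 
\lambda^2\nabla^2\log\langle x\rangle=\frac{d+(d-2)|x|^2/\lambda^2}{\langle x\rangle^4}.$$

Let $\beta\in\{1/2,d\}$ be the exponent that occurs in $\phi_i$. Then $\lambda^2\nabla^2\phi_i\le-c\langle x\rangle^{-\beta-2}$ for large $\langle x\rangle$, and $\lambda^3|D^3\phi_i|\le C\langle x\rangle^{-\beta-5/2}$ everywhere.

Let the chains be at $a$ and $b$, with $h(a)\ge h(b)$. Put $x=\pi(a-b)$ and $\lambda_a=h(a)/\alpha\le C\lambda$. Use Taylor's formula, (2), and $\langle x+\Delta\rangle^{-1}\le\langle x\rangle^{-1}(1+|\Delta|/\lambda)$. Up to the rate of the clock, the jumps of $a$ with $b$ held fixed give a drift of at most

$$-cV(a)(\lambda_a/\lambda)^2\langle x\rangle^{-\beta-2}.\tag{4}$$

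The jumps of $b$ likewise give a nonpositive drift.

It remains to correct for candidates below $a\wedge b$, which move both chains. Since $a$ and $b$ are incomparable, $|x|\le\|a-b\|_1\le C|x|$. As $\phi_i$ is $C/\lambda$-Lipschitz, the correction is at most $C\langle x\rangle V(a\wedge b)$. Moreover $h(a\wedge b)\le h(a)-|x|/2$, so

$$V(a\wedge b)\le V(a)e^{-|x|/(2\lambda_a)}\le CV(a)(\lambda_a/\lambda)^2\langle x\rangle^{-d-5}.$$

The correction is therefore absorbed by (4), which proves the claim. Below we write $\phi_i(r)$ for the value at $|x|=r$.

(c) Stop when $\langle X\rangle\le C_0$, when $|X|\ge2$, or after time $\ell^3$. The last case is negligible by (b). As $\phi_1\ge-1$ is increasing, the second case has probability at most $(\phi_1(1)+1)/(\phi_1(2)+1)$. This is at most $1-c/\ell$ for $d\le2$, and at most $1-c\lambda^d$ for $d\ge3$.

In the first case, if the chains are still distinct, their heights are of order $\alpha\lambda$ and $\|a-b\|_1\le C\lambda$. Hence $V(a\wedge b)\ge c\max\{V(a),V(b)\}$, and the next jump is a merge with probability at least $c$. By (G2) it comes within time 1.

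(d) For $d\ge3$, optional stopping of $\phi_2$ gives the bound $C(\omega\theta)^{1/2}\le\theta^{-k}$. Let $d=2$. If $|X_u|>\theta$, use (a). Otherwise stop when $|X|\le6\omega$, when $|X|\ge2\theta$, or at $t_*$. The second case has probability at most $Ce^{-c\theta}$ by (a). The first has probability at most

$$\frac{\phi_2(1/\theta)-\phi_2(3\theta)}{\phi_2(6\omega)-\phi_2(3\theta)}\le\frac{C\log\theta}{\ell}.$$

The sum is less than $\theta^{-3}$. □

Although the chains are dependent, they leave holes at least as often as independent chains would.

**Lemma 3.6** *Let $t<t'\le t_*$ and let $E$ be a Borel set. For $a\in\Omega$, let $f(a)$ be the probability that a chain at $a$ at time $t$ lies in $E$ at time $t'$. Then chains started at time $t$ from a finite set $A\subset\Omega$ all lie outside $E$ at time $t'$ with probability at least $\prod_{a\in A}(1-f(a))$.*

*Proof* Let $w(a,u)$ be the probability that a chain at $a$ at time $u$ ends outside $E$. Consider the product of $w(a,u)$ over the distinct current positions. Suppose a point $p$ lies below $m\ge1$ of them, with values $w_1,\dots,w_m$, and put $w_0=w(p,u)$. By the backward equation for $w$, the contribution of $p$ to the drift of the product is a nonnegative multiple of

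$$w_0-\prod_{i=1}^mw_i-\sum_{i=1}^m(w_0-w_i)\prod_{1\le j\le m,\ j\ne i}w_j.$$

This is affine in $w_0$. At $w_0=0$ it equals $(m-1)\prod w_i$. At $w_0=1$ it is the probability of at least two failures in independent trials with success probabilities $w_i$. So the product is a bounded submartingale, and the claim follows. □

## 4 Bounds on the archive size

Let $S_t$ be the set of positions at time $t$ of the chains born in $\Omega$ after $-2\tau$. Divide $H$ into cubes $\Lambda$ of side $\tau$. Let $S_t^\Lambda$ be the corresponding set for the births that project into $\Lambda$. On $\mathcal G$ there are at most $\tau^{d+2}$ such births during $J$, by (F1), and their chains stay within distance $\tau$ of $\Lambda$, by (G3).

Since births occur only in holes, the density of these chains behaves like a solution of a stochastic heat equation with reflection at zero. The next proof adapts the comparison principle for that equation [11].

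**Lemma 4.1** *With probability at least $1-\tau^{-3k}$, no unit ball contains more than $C\log\tau$ points of $\pi S_t^\Lambda$ at any time $t\in J$.*

*Proof* Take a smooth $g:H\to[0,1]$ that equals 1 for $|x|\le\kappa/16$ and vanishes for $|x|\ge\kappa/8$, and put $g_v=g*\gamma_v$. When chains born over $\Lambda$ merge, we let the oldest continue and say that the others *die* at the new position. Define

$$N_t(x)=\sum_{a\in S_t^\Lambda}g(x-\pi a),\qquad 
U_t(x)=\sum_{\text{births }(p,u)}g_{t-u}(x-\pi p)-\sum_{\text{deaths }(p,u)}g_{t-u}(x-\pi p),$$

where the last two sums run over $u\le t$. Put $Z_t=N_t-U_t$. We need these functions only within distance $\tau+1$ of $\Lambda$.

Between births and deaths, $U$ follows the heat flow, and deaths decrease it. A birth $p$ changes $U$ only on the support of $g(\cdot-\pi p)$. There $N\le1$ by (F1), so $U\le1+|Z|$. The maximum principle gives, on $\mathcal G$,

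$$\sup_xN_t(x)\le1+2\sup_{u\le t,\,x}|Z_u(x)|.\tag{5}$$

Let $K=C_1\log\tau$, and let $\zeta$ be the first time at which $\sup_xN_t(x)>K$. Before $\zeta$, each unit ball contains at most $CK$ points. Fix $x$ and $t'$, and put $\phi(y,u)=g_{t'-u}(x-y)$. For $t\le t'$, the sum over all chains of the increment of $\phi$ from birth to death, or to time $t$, equals $(\gamma_{t'-t}*Z_t)(x)$.

Cut time into blocks of length $\sqrt\omega$. Up to $\zeta$, at most $CK$ living chains visit a given unit cube in one block. Gaussian estimates give, with sums over unit cubes,

$$\sum\sup|D^jg_v|\le\frac{C}{1+v}\quad(j=2,3,4),\qquad \sum\sup|\nabla g_v|^2\le\frac C{(1+v)^{1+d/2}}.\tag{6}$$

By Lemma 3.4, up to time $\zeta$ the quantity $(\gamma_{t'-t}*Z_t)(x)$ differs from the martingale $M_t=\sum\nabla\phi\cdot\Delta$ by at most $CK\omega^{1/5}\log\tau=o(1)$.

The increments of $M$ are at most $CK\omega$. By (G2), the single jumps of a chain in one block add at most $C\sqrt\omega\sup|\nabla\phi|^2$ to the sum of squared increments, with the supremum taken near the chain. A merge of $m\le CK$ chains adds at most $m^2\omega^2\sup|\nabla\phi|^2$. We charge this to the $m-1$ chains that die, at a cost of less than $\sqrt\omega\sup|\nabla\phi|^2$ each. By (6) the squared increments sum to at most $CK$. Hence (3) gives

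$$P\Big(\mathcal G,\ \sup_{t\le\min\{\zeta,t'\}}|M_t|\ge K/8\Big)\le2e^{-cK},$$

with $c$ independent of $C_1$.

There are at most $\tau^{d+2}$ births, so a net of $\tau^C$ pairs $(x,t')$ controls $Z$ everywhere up to an error of 1. For large $C_1$ we obtain $|Z|\le K/4$ up to time $\min\{\zeta,t_*\}$, with the stated probability. Then (5) gives $N\le1+K/2$, so $\zeta>t_*$. □

**Proposition 4.2** *For $t\in[-\tau,t_*]$, we have $\mathbb E|S_t|\le CL^d\log\tau$, and the chains that were in $\Omega$ at time $-2\tau$ occupy at most $CL^d$ positions in expectation. Moreover, $\mathbb EN_W\le CL^d\log\tau$.*

*Proof* The first bound follows by summing Lemma 4.1 over $C(L/\tau)^d$ cubes.

For the second we use the usual pairing argument for coalescing particles (see [1,3]). Divide $H$ into cubes of diameter 1, and pair off distinct chains within each cube. At most $CL^d$ remain unpaired. By Lemma 3.5(c), a round of length $2\ell^3$ reduces the expected number $m$ of positions by at least $q(m-CL^d)/2$. Initially $m$ is polynomial. Since $q\tau/\ell^3\ge\ell^2$, we have $m\le CL^d$ at time $-\tau$.

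The last bound follows from (F2) and (F3). □

**Proposition 4.3** *If $k\ge3$, then $\mathbb EN_W\ge cL^d\log\theta$.*

*Proof* We first show that few entries are lost after time $-2\theta$. Then we show that a small archive would receive many births.

*Step 1.* The *origins* are the elements of $S_{-3\theta}$ and the births in $\Omega$ during $(-3\theta,t_*]$. The *partners* of an origin are the other elements of $S$ at its starting time. An origin and a partner form a *bad pair* if the projections of their chains are within $6\omega$ at time $t_*$. For an origin in $S_{-3\theta}$ we require in addition that the two chains are still distinct at time $-2\theta$. Let $D$ be the number of bad pairs.

A given pair is bad with conditional probability at most $2\theta^{-k}$. For a birth this follows from (F1) and Lemma 3.5(d). For an origin in $S_{-3\theta}$, Lemma 3.5(b) shows that the chains merge or reach distance $1/\theta$ by time $-2\theta$, except with probability $e^{-c\theta^3}$. Once they have reached this distance, (d) applies. If the initial distance exceeds $\theta$, part (a) gives the better bound $Ce^{-c\theta}$. Distances above $3\tau$ are excluded on $\mathcal G$.

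Suppose that the bound of Lemma 4.1 holds, at the starting time of an origin, for all cubes within distance $4\tau$. Then the conditional expectation of the number of its bad pairs is at most

$$C\log\tau\,(\theta^{d-k}+\tau^de^{-c\theta})\le C\theta^{-1}\log\tau.$$

The other origins contribute at most $C(L/\tau)^d\tau^{-3k}\tau^{2d+4}=o(L^d)$ to $\mathbb ED$.

Births that have no bad partner occupy distinct positions at time $t_*$. So there are at most $|S_{-3\theta}|+|S_{t_*}|+D$ origins, and

$$\mathbb ED\le C\theta^{-1}\log\tau\,(L^d\log\tau+\mathbb ED)+o(L^d).$$

Since $(\log\tau)^2=o(\theta)$, we obtain $\mathbb ED=o(L^d)$.

Call $y$ *central* if $|\pi y|\le L/20$, and put $m=1+\mathbb EN_W/L^d$. Fix $t\in[-2\theta,-\theta]$. After removing at most $D$ central elements of $S_t$, the chains of the rest are pairwise more than $6\omega$ apart at time $t_*$. By (F3) they give distinct members of $A_\infty$ in $W$. The same holds for the central births in $(-2\theta,-\theta]$. With Proposition 4.2 and (F2) we get

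$$\mathbb E\,\#\{\text{central entries at time }t\}\le CmL^d,\qquad 
\mathbb E\,\#\{\text{central births in }(-2\theta,-\theta]\}\le mL^d.\tag{7}$$

*Step 2.* Take $(t,t']\subset(-2\theta,-\theta]$ of length $b_0$, a large constant. Consider points $y$ with $h(y)=z(t')+\omega$ and $|\pi y|\le L/40$. For an entry $a\in\Omega$ at time $t$, let $f_y(a)$ be the probability that its chain lies below $y+e$ at time $t'$.

On $\mathcal G$, this event puts the projection of the chain within distance 3 of $\pi y$. Apply Lemma 3.4 to the heat evolution of a smooth majorant of that ball. This gives $f_y(a)\le Cb_0^{-d/2}+o(1)\le1/2$. Also, the integral of $f_y(a)$ over $\pi y$ is at most $C$, and it is negligible unless $a$ is central. By (7), the average over $y$ of $\mathbb E\sum_af_y(a)$ is at most $Cm$.

Now use Lemma 3.6, the inequality $1-f\ge e^{-2f}$ for $f\le1/2$, and Jensen's inequality. On average over $y$, the probability that none of these chains lies below $y+e$ at time $t'$ is at least $e^{-Cm}$, up to a negligible error.

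By (G1) and Lemma 2.1(a), some entry does lie below $y+e$. By (F2) it must then come from a central birth in $(t,t']$. One birth serves a set of points $\pi y$ of volume at most $C$. So this interval has at least $cL^de^{-Cm}$ central births in expectation, again up to a negligible error.

Summing over $\lfloor\theta/b_0\rfloor$ intervals and using (7) gives $m\ge c\theta e^{-Cm}-o(1)$. Hence $m\ge c\log\theta$. □

For $k=2$ the constant can be computed. Let $T=\{y\in H:y\ge-e\}$, and let $v_W$ be the ratio of the $d$-dimensional volumes of $W\cap H$ and $T$. As in the theory of one-dimensional coalescence [2], we follow the gaps between neighbours.

**Proposition 4.4** *If $k=2$, then $\mathbb EN_W=(2+o(1))v_W$.*

*Proof* Use the coordinate $x(a)=(a_1-a_2)/2$, in which $T=[-e_1,e_2]$ has length 1. The entries are mutually nondominated, so chains keep their order until they merge. A *gap* is a pair of neighbouring chains, and its length $g$ is the difference of their $x$-values.

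Work on $\mathcal G$ in the region $|\pi y|\le L/3$. By (G1) and Lemma 2.1(a), all gaps have length at most $1+C\omega$. A birth is at distance at least $e_2-C\omega$ from its left neighbour and at least $e_1-C\omega$ from its right neighbour. So a gap ends in one of two ways. Either it shrinks to 0 in a merge, or it has length $1+O(\omega)$ and splits into gaps of lengths $e_2+O(\omega)$ and $e_1+O(\omega)$.

Choose two entries at time $-\tau$ whose projections are within $C\alpha$ of the two ends of $W\cap H$. We consider the gaps between their chains. The total length of these gaps is always $v_W+O(\alpha)$.

Put $\eta=\ell^{-2}$. Let $w^*$ be a smooth odd function of period 1 with $|w^*|\le1$, with $j$th derivative $O(\eta^{-j})$ for $j\le4$, and with

$$w^*(g)=1-2g\qquad(\eta\le g\le1-\eta).$$

Let $w$ solve $\partial_tw+\frac12\partial_g^2w=0$ with $w(\cdot,t_*)=w^*$. Then $w(\cdot,t)$ is odd and periodic. Since $e_1+e_2=1$,

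$$w(0,t)=0,\qquad w(e_1,t)+w(e_2,t)=0=w(1,t).$$

Therefore $Y_t=\sum_{\text{gaps}}w(g,t)$ is unchanged when a gap of length 0 is removed, and it changes by $O(\omega/\eta)$ in a split.

By (F1) and Proposition 4.2, the expected number of gaps that exist at some time in $[-\tau,t_*]$ is at most $L\ell^C$. Apply Lemma 3.4 to each, noting that $g=|X|/\sqrt2$. It follows that $Y_{t_*}-Y_{-\tau}$ is a martingale increment plus an error of expected size at most $L\ell^C\omega^{1/5}=o(L)$. Since $w^*$ has mean zero, $|w(\cdot,-\tau)|\le Ce^{-c\tau}$. Thus

$$\mathbb EY_{t_*}=o(L).\tag{8}$$

Call a gap at time $t_*$ *exceptional* if its length is outside $[\eta,1-\eta]$. New gaps have length close to $e_1$ or $e_2$. So by (G3) an exceptional gap already existed at time $t_*-\ell^{-3}$, when the expected number of gaps was at most $CL\log\ell$. Apply Lemma 3.4 to the heat evolution of a smooth nonnegative majorant of the $\eta$-neighbourhood of $\{0,1\}$. Each of these gaps survives and becomes exceptional with probability at most $C\eta\ell^{3/2}=C\ell^{-1/2}$. Hence the expected number of exceptional gaps is $o(L)$.

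Now (8) gives $\mathbb E\sum(1-2g)=o(L)$ at time $t_*$. So the expected number of gaps is $2v_W+o(L)$. By (F3), a nonexceptional gap neither closes nor splits after $t_*$, and an exceptional one leaves at most two gaps.

Finally, choose the two initial entries once so that their chains end inside $W$, and once so that they end outside $W$ on opposite sides. This bounds $N_W$ from below and from above. As $v_W$ is of order $L$, the claim follows. □

We now return to the original problem.

**Theorem 4.5** *Let $k\ge2$ and $\kappa>0$. There are constants $c,C,n_0>0$ and a sequence $\delta_n\to0$, depending only on $k$ and $\kappa$, with the following property. Consider a problem with $n\ge n_0$ variables and a regular patch $\Gamma$ that satisfies (1). Run pure random search with ArchiveUpdateEps2 and tolerance $s\epsilon$. Then, for every $\psi$ as in Definition 2.3, the lower and upper limits of $\rho_s(\psi)$ as $s\to0$ lie in*

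$$\begin{cases}[\,2-\delta_n,\ 2+\delta_n\,]&\text{if }k=2,\\ [\,c\log\log n,\ C\log\log n\,]&\text{if }k=3,\\ [\,c\log n,\ C\log n\,]&\text{if }k\ge4.\end{cases}$$

*Proof* Write $N_W(y)$ and $v_W(y)$ for the quantities at the base point $y$. The number $v_W(y)$ is of order $L^d$. It does not depend on $y$, because changing $e$ only translates $T$. Both $\log\tau$ and $\log\theta$ are of order $\log\log n$ for $k=3$ and of order $\log n$ for $k\ge4$. By Lemma 3.2 and Propositions 4.2–4.4, the ratio $\mathbb EN_W(y)/v_W$ satisfies the stated bounds as $s\to0$, locally uniformly in $y\in\Gamma$.

For small $s$ and $y\in\operatorname{supp}\psi$, the members of $A_\infty$ in the window at $y$ lie on $\Gamma$. For $a\in\Gamma$, the base points whose window contains $a$ form a set of diameter $O(s)$ whose area is asymptotic to $v_WT_s(a)$. Hence

$$\int_\Gamma\frac{\psi(y)}{T_s(y)}\,\frac{N_W(y)}{v_W}\,dS(y)=\sum_{a\in A_\infty\cap\Gamma}\psi_s(a),$$

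where $\psi_s\to\psi$ uniformly and all $\psi_s$ are supported in one compact subset of $\Gamma$. This subset is covered by $O(s^{-d})$ windows, so it contains $O(s^{-d})$ members of $A_\infty$ in expectation. Take expectations and divide by $\int\psi/T_s\,dS$, which is of order $s^{-d}$. □

**Remark 4.6** The value 2 does not depend on the slope of the front, the ratio $\epsilon_1/\epsilon_2$ or the sampling density. The first two enter only through $e_1$ and $e_2$, and the cancellation in Proposition 4.4 uses only $e_1+e_2=1$.

## 5 An example

Let $a^1,\dots,a^k$ be the first $k$ unit vectors of $\mathbb R^n$. Let $Q$ be the ball of radius 2 about the origin, let $\epsilon=(1,\dots,1)$, and put

$$f_i(x)=\|x-a^i\|^2,\qquad i=1,\dots,k.\tag{9}$$

The weak Pareto set is the simplex spanned by the $a^i$, and the front does not depend on $n$. A point $\sum w_ia^i$ with positive weights summing to 1 is the unique minimizer of $\sum w_if_i$, and $DF$ has rank $d$ there. So the image of the open simplex is a regular patch. Condition (1) holds near its centre with $\kappa=1/(2k)$.

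**Corollary 5.1** *Consider problem (9) under pure random search with tolerance $s\epsilon$. There are $c,C>0$, depending only on $k$, such that the following holds for each large $n$ and all sufficiently small $s$. The archive of ArchiveUpdateEps1 never has more than $Cs^{-d}$ entries. The limit archive of ArchiveUpdateEps2 has expected size at least $cs^{-d}\log\log n$ if $k=3$, and at least $cs^{-d}\log n$ if $k\ge4$.*

*Proof* All objectives take values in $[0,9]$, so [14, Theorem 4.1] bounds the first archive by $k\lceil9/s\rceil^d$. For the second, apply Theorem 4.5 with a fixed $\psi\le1$ supported near the centre of the front. □

## 6 Conclusion and future work

We have determined the order of the expected limit size of *ArchiveUpdateEps2* under pure random search, on regular parts of the front with bounded trade-offs, for small tolerance and many variables. For two objectives the redundancy tends to 2. For more objectives it grows without bound in $n$, although the archiver sees only objective vectors.

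The results are asymptotic and give no numerical prediction for a fixed problem with few variables. The upper bounds do not cover the boundary of the front. A heuristic balance of births and merges suggests that the redundancy is asymptotic to $\log\log n$ for $k=3$ and to $\frac{k-3}{k-1}\log n$ for $k\ge4$; we have not proved these constants. It is also open whether the growth persists when the candidates are generated by mutating archive entries.
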